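# Exact EVaR Optimization in Discounted MDPs Is Undecidable, with a Dichotomy for Law-Invariant Coherent Risk Measures with Dense Rational Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discounted Markov decision processes (MDPs) with the Entropic Value-at-Risk (EVaR) objective have optimal Markov policies, and their values can be approximated efficiently. We show that these MDPs cannot be solved exactly. For every rational discount factor and confidence level in $(0,1)$, it is undecidable whether some policy has strictly positive EVaR, and no algorithm always finds an optimal first action. The hard MDPs are fully observed, have a fixed number of states, and pay at most one reward, equal to $\pm1$. We then classify the law-invariant coherent risk measures, under a density condition on their rational values that EVaR and CVaR satisfy at rational levels. For a rational discount factor, the strict threshold problem is decidable for the expectation and the worst case. It is also decidable for expectiles when the discount factor is the reciprocal of an integer. In every other case it is undecidable.

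## 1 INTRODUCTION

A planner who cares about bad outcomes replaces the expected return of an MDP with a risk measure of the return. The usual choices are coherent and law-invariant, like the conditional value-at-risk (CVaR). Risk-neutral discounted MDPs can be solved exactly by linear programming. It is natural to ask which risk-averse objectives also admit an exact algorithm.

EVaR (Ahmadi-Javid, 2012) is the strongest candidate. Hau, Petrik, and Ghavamzadeh (2023) reduce EVaR optimization to a search over one scalar, the level $\beta$ of the entropic risk measure (ERM). Each ERM problem is a dynamic program that uses the level $\beta\gamma^t$ at time $t$, where $\gamma$ is the discount factor (see also Jaquette, 1976; Chung and Sobel, 1987). This gives deterministic Markov optimal policies, and $\delta$-optimal ones in time polynomial in $1/\delta$. Their Theorem 4.1 describes an exactly optimal policy when the supremum over $\beta$ is attained. An exact algorithm thus seems to require mainly a bound on the best $\beta$.

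Our first contribution, in Section 3, is that no computable bound and no exact algorithm exist. For all rational $\gamma,\alpha\in(0,1)$, it is undecidable whether the optimal $\mathrm{EVaR}_\alpha$ is strictly positive. It is also undecidable whether the supremum over $\beta$ is attained. The cause is the same structure that makes approximation easy. The decaying level $\beta\gamma^t$ acts as a countdown shared by all trajectories, so that optimizing over $\beta$ means optimizing over an unbounded horizon.

Our second contribution, in Section 4, is a classification of all law-invariant coherent risk measures whose rational points are dense (Definition 2.1). Table 1 summarizes it. For $\gamma=1/2$, the decidable measures are the worst case and the expectiles. The expectiles are known to be the only elicitable members of this class (Ziegel, 2016; Bellini and Bignozzi, 2015). For $\gamma=0.9$, only the expectation and the worst case remain.

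*Table 1: Is there a policy with strictly positive risk value? The table covers law-invariant coherent measures with dense rational points and rational $\gamma\in(0,1)$.*

| Risk measure | $1/\gamma\in\mathbb N$ | $1/\gamma\notin\mathbb N$ |
|---|---|---|
| Expectation, worst case | decidable | decidable |
| Other expectiles | decidable | undecidable |
| All others, including EVaR | undecidable | undecidable |

The closest negative results are of three kinds. Marthe et al. (2023) characterize the objectives that distributional dynamic programming can optimize, which restricts one family of algorithms. Other results reduce from problems whose decidability is unknown. Piribauer and Baier (2023) do this for the CVaR of undiscounted integer weights, and Randour et al. (2017) do it for discounted percentile queries. Finally, undecidability is known in richer models, such as discounted CVaR under partial observation (Latha et al., 2026) and non-rectangular robust MDPs (arXiv:2612.22698). Our MDPs are fully observed and have one known transition model.

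We reuse several ideas. Simulating signed linear maps by stochastic ones goes back to Turakainen (1969). Balaji et al. (2019) simulate programs by finite-horizon value iteration, removing subtraction with a common offset. Brázdil et al. (2013) observe that only finitely many wealth levels matter when $1/\gamma$ is an integer. For the other discount factors we use rational-base expansions as in Akiyama et al. (2008).

## 2 BACKGROUND

### 2.1 Markov Decision Processes

An MDP has finitely many states and actions, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. Each action draws a reward $R_t$ and a next state from a finite distribution. The return of a policy $\pi$ is $\mathfrak R^\pi=\sum_{t\ge0}\gamma^tR_t$. Policies may be randomized and history-dependent unless stated otherwise.

A *lottery* is a random variable with finitely many values. An action *pays* a lottery if it yields that reward and moves to an absorbing state without rewards. An MDP or a lottery is *rational* if all its numbers are rational.

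For a fixed risk measure $\psi$ and a fixed rational $\gamma$, we study the following problem.

> $\mathrm{POS}(\psi,\gamma)$: given a rational MDP with discount factor $\gamma$, is there a policy with $\psi[\mathfrak R^\pi]>0$?

Other rational thresholds reduce to $0$ by shifting the rewards. Random rewards are only a convenience. Storing each reward in the next state and paying it one step later multiplies all returns by $\gamma$, which preserves the sign of a coherent risk measure.

### 2.2 Coherent Risk Measures

Risk measures act on the bounded random variables of a standard atomless probability space. A *coherent* measure is monotone, translation invariant, superadditive, and positively homogeneous. For $\beta>0$ and $\alpha\in(0,1)$,

$$\mathrm{ERM}_\beta[X]=-\frac1\beta\log\mathbb E[e^{-\beta X}],\qquad \mathrm{EVaR}_\alpha[X]=\sup_{\beta>0}\Big(\mathrm{ERM}_\beta[X]+\frac{\log(1-\alpha)}\beta\Big).$$

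The optimal EVaR of an MDP is therefore $\sup_{\beta>0}h(\beta)$, where

$$h(\beta)=\sup_\pi\frac1\beta\log\frac{1-\alpha}{\mathbb E[e^{-\beta\mathfrak R^\pi}]}.\tag{1}$$

For $k\in[1,\infty)$, let $u_k(y)=\min\{y,ky\}$. The *expectile* $\mathrm{EX}_k[X]$ is the unique $z$ with $\mathbb E[u_k(X-z)]=0$. Thus $\mathrm{EX}_1=\mathbb E$, and we set $\mathrm{EX}_\infty=\operatorname{ess\,inf}$.

A *distortion* is a concave non-decreasing $w\colon[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. It may jump at $0$. Writing $F_X$ for the distribution function of $X$, define

$$\psi_w[X]=\int_{\mathbb R}\big(\mathbf 1_{t\ge0}-w(F_X(t))\big)\,dt.$$

Each $\psi_w$ is coherent, is at most $\mathbb E$, and is 1-Lipschitz in the supremum norm. It is also convex in the distribution of $X$.

Every law-invariant coherent $\psi$ is an infimum of such functionals (Kusuoka, 2001; Jouini et al., 2006). By Helly's theorem and dominated convergence, the set $\mathcal W=\{w:\psi_w\ge\psi\}$ is sequentially compact under pointwise convergence. Hence

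$$\psi[X]=\min_{w\in\mathcal W}\psi_w[X].\tag{2}$$

Call $X$ *regular* if $X=f(U)$, where $U$ is uniform on $[0,1]$ and $f\colon[0,1]\to\mathbb R$ is continuous and strictly increasing.

**Definition 2.1.** A risk measure $\psi$ has *dense rational points* if every regular $X$ is a uniform limit of rational lotteries $Y$ with $\psi[Y]\in\mathbb Q$.

The condition holds whenever $\psi$ is rational on rational lotteries. Examples are CVaR, mean-absolute semideviation, and expectiles, all with rational parameters. It also holds for EVaR, as we verify in Appendix A.

**Proposition 2.2.** *For rational $\alpha\in(0,1)$, $\mathrm{EVaR}_\alpha$ has dense rational points.*

## 3 DISCOUNTED MDPs WITH ENTROPIC OBJECTIVES

The proofs for this section are in Appendix B. The following example shows the mechanism.

**Example 1.** Let $Z=1$ with probability $4/5$ and $Z=-1$ otherwise. The minimum of $\mathbb E[e^{-\beta Z}]$ is $4/5$, attained only at $\beta=\log2$. Hence $\mathrm{EVaR}_{1/5}[\gamma^nZ]=0$ for every payment time $n$. If an independent coin chooses between two payment times, no single $\beta$ suits both, and the EVaR becomes negative. The agent is thus free to choose when it is paid, but it wants the same time on every trajectory.

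### 3.1 Choosing the Horizon

Our tool is an MDP in which the choice of a common horizon encodes the halting problem. A set is *complete* if it is recursively enumerable and every recursively enumerable set many-one reduces to it.

**Lemma 3.1.** *There are a rational MDP $\mathcal M$ without rewards, a complete set $\mathcal H\subseteq\mathbb N$, and rational functions $g_N$ from the states of $\mathcal M$ to $[-1,1]$, computable from $N$, with the following property. The numbers*

$$J_n=\max_\pi\mathbb E^\pi[g_N(S_n)],\qquad n\ge0,$$

*satisfy $32^{-n}\le|J_n|\le7\cdot32^{-n}$, and some $J_n$ is positive if and only if $N\in\mathcal H$.*

Let $(Y_\theta)_{\theta\in[-1,1]}$ be lotteries on a common finite set, with probabilities affine in $\theta$. Let $\mathcal M_N$ be $\mathcal M$ with an additional action *stop*, which pays $Y_{g_N(s)}$ in state $s$. Only the probabilities of this action depend on $N$.

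For a policy in $\mathcal M_N$, let $\tau\le\infty$ be the time at which it stops. Put $\mu_n=\mathbb P[\tau=n]$ and $G_n=\mathbb E[g_N(S_n)\mathbf 1_{\tau=n}]$. Then

$$|G_n|\le\mu_n,\qquad G_n\le J_n+1-\mu_n.\tag{3}$$

For the second inequality, imitate the policy in $\mathcal M$, continue arbitrarily after it stops, and use $g_N\ge-1$ on $\{\tau\ne n\}$.

Given $\tau=n$, the return is distributed as $\gamma^nY_{G_n/\mu_n}$. We write $\pi^n$ for a deterministic Markov policy that attains $J_n$ and stops at time $n$. Its return is distributed as $\gamma^nY_{J_n}$.

### 3.2 The Risk Level as a Clock

**Lemma 3.2 (Clock).** *Let $\phi\colon\mathbb R\to\mathbb R$ be concave with $\phi(0)=0$, and let $Z$ be a rational lottery. Suppose that $\Phi(\beta)=\mathbb E[\phi(\beta Z)]$ has a unique maximizer $\beta_0>0$ on $[0,\infty)$, and that $\alpha$ and $\Phi(\beta_0)$ are rational with $0<\alpha<\Phi(\beta_0)$. Let $Y_\theta$ pay $Z$ with probability $\alpha(1+\eta\theta)/\Phi(\beta_0)$ and $0$ otherwise. For a sufficiently small rational $\eta>0$, independent of $N$, the following hold in $\mathcal M_N$.*

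1. *If $\beta\le\sqrt\gamma\,\beta_0$, every policy has $\mathbb E[\phi(\beta\mathfrak R^\pi)]\le\alpha(1-2\eta)$.*
2. *Otherwise, let $n\ge0$ be the unique integer with $\beta\gamma^n\in(\sqrt\gamma\,\beta_0,\ \beta_0/\sqrt\gamma]$. Every policy has*
$$\mathbb E[\phi(\beta\mathfrak R^\pi)]\le\alpha\big(1+\eta\,(J_n-(1-\mu_n))\big).\tag{4}$$
3. *Equality holds in (4) for $\pi=\pi^n$ and $\beta=\beta_0\gamma^{-n}$.*

The choice $\phi(y)=1-e^{-y}$ gives the main result of this section.

**Theorem 3.3 (Undecidability of EVaR).** *Fix rational $\alpha,\gamma\in(0,1)$. There are rational MDPs $\mathcal M_N$, computable from $N$, with common state and action sets, rewards in $\{-1,0,1\}$, and at most one non-zero reward per trajectory, such that:*

1. *If $N\notin\mathcal H$, the optimal $\mathrm{EVaR}_\alpha$ is $0$, and $h(\beta)<0$ for all $\beta>0$.*
2. *If $N\in\mathcal H$, a deterministic Markov policy has positive $\mathrm{EVaR}_\alpha$, and $h$ attains its supremum.*

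*In particular, $\mathrm{POS}(\mathrm{EVaR}_\alpha,\gamma)$ is undecidable, and so is the attainment of $\sup_\beta h(\beta)$.*

When $h$ has a maximizer $\beta^\star$, any $\mathrm{ERM}_{\beta^\star}$-optimal policy is EVaR-optimal, and one such policy is eventually stationary (Jaquette, 1976). Both $\beta^\star$ and the time at which the policy becomes stationary exceed every computable bound.

**Corollary 3.4.** *Let $F\colon\mathbb N\to\mathbb N$ be computable. Among the MDPs of Theorem 3.3 with $N\in\mathcal H$, there is one in which every maximizer of $h$ exceeds $F(N)$. There is also one in which no optimal policy is stationary from time $F(N)$ onward.*

Marthe et al. (2025) approximate the set of ERM-optimal policies over a bounded range of risk levels. The exact problem over all risk levels has no algorithm.

**Corollary 3.5.** *For every rational $\gamma\in(0,1)$, it is undecidable whether a given first action of a rational MDP is $\mathrm{ERM}_\beta$-optimal for all $\beta>0$.*

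## 4 DISCOUNTED MDPs WITH COHERENT OBJECTIVES

We now determine which coherent risk measures escape the obstruction. The proofs are in Appendix C.

**Theorem 4.1 (Dichotomy).** *Let $\gamma\in(0,1)$ be rational, and let $\psi$ be a law-invariant coherent risk measure with dense rational points. Then $\mathrm{POS}(\psi,\gamma)$ is decidable if*

1. *$\psi$ is the expectation or the essential infimum, or*
2. *$\psi$ is an expectile and $1/\gamma$ is an integer.*

*In every other case, the halting problem many-one reduces to $\mathrm{POS}(\psi,\gamma)$.*

A first action is *optimal* if it maximizes the supremum of $\psi[\mathfrak R^\pi]$ over the policies that start with it.

**Corollary 4.2.** *In the undecidable cases of Theorem 4.1, which include $\mathrm{EVaR}_\alpha$ for rational $\alpha\in(0,1)$, no algorithm returns an optimal first action for every rational MDP.*

### 4.1 Risk Measures Other Than Expectiles

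A general $\psi$ has no risk level to serve as a clock, so we isolate the property seen in Example 1. Let $X\oplus X'$ denote the mixture that follows each of the two distributions with probability $1/2$.

**Definition 4.3.** A lottery $Y$ is a *witness* if there is a $w\in\mathcal W$ with $\psi[Y]=\psi_w[Y]=0$ and $\psi_w[Y\oplus sY]<0$ for all $s\in[0,\gamma]$.

Expectiles have no witness, because their level sets are closed under mixtures. Ziegel (2016) characterizes expectiles through this closure property. The next theorem shows that it suffices to test mixtures of a variable with its own rescaled copies.

**Theorem 4.4 (Existence of Witnesses).** *Let $\psi$ be law-invariant and coherent, with $\psi\ne\mathrm{EX}_k$ for all $k\in[1,\infty]$. Then there is a regular $X$ such that $Y-\psi[Y]$ is a witness for every lottery $Y$ sufficiently close to $X$ in the supremum norm.*

**Theorem 4.5 (Simulation).** *Let $\psi$ be law-invariant and coherent, and let $Y$ be a witness. Obtain $Y_\theta$ by moving probability $\eta\theta$ from the smallest outcome of $Y$ to the largest. For a sufficiently small rational $\eta>0$, independent of $N$, the following hold in $\mathcal M_N$. If $N\notin\mathcal H$, every policy has $\psi[\mathfrak R^\pi]\le0$. If $N\in\mathcal H$, a deterministic Markov policy has $\psi[\mathfrak R^\pi]>0$.*

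*Remark 1 (Role of rational points).* Theorems 4.4 and 4.5 make no arithmetic assumption. They always give hard MDPs with rational probabilities, whose non-zero rewards are rational numbers shifted by one fixed real constant. Definition 2.1 is used here only to make that constant rational.

### 4.2 Expectiles

An expectile is indifferent to when a break-even lottery is paid. A clock can still be built from the accumulated reward, provided that its rescaled values are dense in an interval.

**Theorem 4.6 (Expectiles).** *For rational $k\in(1,\infty)$ and rational $\gamma\in(0,1)$, $\mathrm{POS}(\mathrm{EX}_k,\gamma)$ is decidable if $1/\gamma$ is an integer. Otherwise, $\mathcal H$ many-one reduces to it.*

## 5 CONCLUSION

Optimal Markov policies and an efficient approximation scheme do not make EVaR exactly solvable. Among law-invariant coherent risk measures with dense rational points, exact solvability is confined to the expectile family, and within that family it depends on the arithmetic of $\gamma$.

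These results do not conflict with approximation algorithms, because the positive values in our instances can be extremely small. We have not settled non-strict thresholds, exact ERM optimization at a single fixed $\beta$, or the case of rational MDPs when $\psi$ lacks dense rational points.

## A PROOFS OF SECTION 2

*Proof of Proposition 2.2.* Let $X=f(U)$ be regular and let $\delta>0$. Choose a step function $Y$ of $U$ within $\delta$ of $X$, with at least three distinct rational values $y_i$ and probabilities $0<p_i<1-\alpha$.

For large $\beta$, the objective defining $\mathrm{EVaR}_\alpha[Y]$ exceeds its limit $\min_i y_i$. It tends to $-\infty$ as $\beta\to0$, so its supremum is attained. By convexity of $\beta\mapsto\mathbb E[e^{-\beta(Y-z)}]$, the supremum equals $z$ and is attained at $\beta$ exactly when

$$\sum_ip_i=1,\qquad\sum_ip_ie^{-\beta(y_i-z)}=1-\alpha,\qquad\sum_ip_i(y_i-z)e^{-\beta(y_i-z)}=0.$$

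This linear system in $p$ has rank three, since a non-trivial combination of $1$, $e^{-\beta y}$, and $ye^{-\beta y}$ has at most two real zeros.

Perturb $z$ to a rational number, and let $D$ be a common denominator of the $y_i-z$. Then perturb $\beta$ so that $e^{-\beta/D}$ is rational. The new system has rational coefficients and full rank, so it has a rational solution close to $p$. Since $f$ is continuous, moving the steps of $Y$ accordingly keeps $Y$ within $2\delta$ of $X$. □

## B PROOFS OF SECTION 3

*Proof of Lemma 3.1.* The proof has three steps.

**(i) A machine whose countdowns are never interrupted.** The machine has a finite set $Q$ of control states and maps $\mathrm{tick},\mathrm{ring}\colon Q\to Q$ and $\mathrm{add}\colon Q\to\mathbb N_0$. A configuration $(q,a,b)\in Q\times\mathbb N_0^2$ moves to

$$(\mathrm{tick}(q),\,a-1,\,b+\mathrm{add}(q))\quad\text{if }a\ge1,\qquad(\mathrm{ring}(q),\,b,\,0)\quad\text{if }a=0.$$

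A pass from $(q,N,0)$ consists of $N$ ticks and one ring. By counting ticks modulo $j$ in the control state, one pass can multiply $N$ by $j$, divide it by $j$, or copy it and branch on whether $j$ divides $N$.

With $N=2^{c_1}3^{c_2}$ and $j\in\{2,3\}$, these passes are the increments, decrements, and zero tests of a two-counter machine. There is a fixed two-counter machine whose set of halting inputs is complete (Minsky, 1967). We may therefore fix a machine, with states $q_0$ and $q_{\rm halt}$, for which

$$\mathcal H=\{N:\text{the run from }(q_0,N,0)\text{ visits }q_{\rm halt}\}$$

is complete.

**(ii) A linear encoding.** Let $\epsilon=1/32$. Encode $(q,a,b)$ by a vector $\xi$ indexed by $I=\{\mathsf 1,\mathsf x,\mathsf y,\mathsf z\}\cup Q$:

$$\xi_{\mathsf 1}=1,\quad\xi_{\mathsf x}=2^{-a},\quad\xi_{\mathsf y}=2^{-b},\quad\xi_{\mathsf z}=\epsilon^b,\quad\xi_{q'}=\mathbf 1_{q'=q}.$$

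Each action $c\in Q\times\{\text{tick},\text{ring}\}$ has a linear map $M_c$ and a linear score $\sigma_c$:

| | $c=(q,\text{tick})$ | $c=(q,\text{ring})$ |
|---|---|---|
| $(M_c\xi)_{\mathsf 1}$ | $\xi_{\mathsf 1}$ | $\xi_{\mathsf 1}$ |
| $(M_c\xi)_{\mathsf x}$ | $2\xi_{\mathsf x}$ | $\xi_{\mathsf y}$ |
| $(M_c\xi)_{\mathsf y}$ | $2^{-\mathrm{add}(q)}\xi_{\mathsf y}$ | $\xi_{\mathsf 1}$ |
| $(M_c\xi)_{\mathsf z}$ | $\epsilon^{\mathrm{add}(q)}\xi_{\mathsf z}$ | $\xi_{\mathsf 1}$ |
| $(M_c\xi)_{q'}$ | $\mathbf 1_{q'=\mathrm{tick}(q)}\,\xi_{\mathsf 1}$ | $\mathbf 1_{q'=\mathrm{ring}(q)}\,\xi_{\mathsf 1}$ |
| $\sigma_c(\xi)$ | $2(\xi_q-\xi_{\mathsf 1})$ | $2(\xi_q-\xi_{\mathsf 1})+3(4\xi_{\mathsf x}-3\xi_{\mathsf 1}-\epsilon\xi_{\mathsf z})$ |

Let $\xi$ encode $(q,a,b)$, and let $c^\star$ name the step that the machine actually takes. Then $M_{c^\star}\xi$ encodes the next configuration.

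Naming the wrong control state lowers the score by $2$. The last term of the ring score is at most $-3$ if $a\ge1$, and it equals $3(1-\epsilon^{b+1})>2$ if $a=0$. Hence $\sigma_{c^\star}(\xi)\ge\sigma_c(\xi)+2$ for all $c\ne c^\star$. All entries of every $M_c\xi$ lie in $[0,2]$. It follows that, for each $i\in I$ and each sign,

$$\max_c\big(\sigma_c(\xi)\pm(M_c\xi)_i\big)=\sigma_{c^\star}(\xi)\pm(M_{c^\star}\xi)_i.\tag{5}$$

**(iii) The MDP.** The states are $(i,+)$ and $(i,-)$ for $i\in I$, together with $s_0$. For state $(i,\pm)$ and action $c$, write the linear form $\sigma_c(\xi)\pm(M_c\xi)_i$ as $\sum_j\ell_j\xi_j$. Then $\sum_j|\ell_j|\le27+3\epsilon<32$. Move to $(j,\operatorname{sign}\ell_j)$ with probability $\epsilon|\ell_j|$, and split the remaining probability equally between $(\mathsf 1,+)$ and $(\mathsf 1,-)$.

Suppose that $v(j,\pm)=o\pm\lambda\xi_j$ for all $j$, where $\lambda>0$ and $\xi$ encodes a configuration. By (5), one undiscounted Bellman update of $v$ has the value

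$$o+\epsilon\lambda\,\sigma_{c^\star}(\xi)\pm\epsilon\lambda\,(M_{c^\star}\xi)_i\quad\text{at }(i,\pm).\tag{6}$$

Let $(q_n,a_n,b_n)$ be the run from $(q_0,N,0)$, with encodings $\xi^n$. Define

$$v_n(i,\pm)=-3\epsilon^{\,n+a_n+1}\pm\epsilon^n\xi^n_i.$$

We claim that $v_{n+1}$ is the Bellman update of $v_n$. By (6), only the offset needs checking. At a tick, the score is $0$ and $n+a_n$ is unchanged. At a ring, $a_n=0$ and $a_{n+1}=b_n$, so the new offset is

$$-3\epsilon^{n+1}+3\epsilon^{n+1}(1-\epsilon^{b_n+1})=-3\epsilon^{(n+1)+a_{n+1}+1}.$$

This proves the claim. In words, each ring pays in advance for the gain at the next ring, which keeps the offset in closed form.

From $s_0$, a single action leads to $(q_{\rm halt},+)$ with probability $2/3$ and to $(\mathsf 1,-)$ with probability $1/3$. Put $g_N(s_0)=-1$, and $g_N=v_0/2$ elsewhere. Then $J_0=-1$ and

$$J_{n+1}=\frac{\epsilon^n}2\Big(\frac23\mathbf 1_{q_n=q_{\rm halt}}-\frac13-3\epsilon^{a_n+1}\Big).$$

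Since $0<3\epsilon^{a_n+1}\le3/32$, the stated bounds and signs follow. □

*Proof of Lemma 3.2.* Let $B=(\sqrt\gamma\,\beta_0,\ \beta_0/\sqrt\gamma]$. Because $\Phi$ is concave with a unique maximizer, its supremum outside $B$ is less than $\Phi(\beta_0)$. Choose a rational $\eta\in(0,1/3)$ such that $\alpha(1+\eta)\le\Phi(\beta_0)$ and $\Phi\le(1-3\eta)\Phi(\beta_0)$ outside $B$. Since $\phi(0)=0$,

$$\mathbb E[\phi(\beta\mathfrak R^\pi)]=\alpha\sum_{t<\infty}(\mu_t+\eta G_t)\frac{\Phi(\beta\gamma^t)}{\Phi(\beta_0)}.$$

By (3), $0\le\mu_t+\eta G_t\le(1+\eta)\mu_t$. A term with $\beta\gamma^t\notin B$ is therefore at most $(1+\eta)(1-3\eta)\mu_t\le(1-2\eta)\mu_t$. This proves part 1.

In part 2, the term $t=n$ is at most $\mu_n+\eta(J_n+1-\mu_n)$. The other terms sum to at most $(1-2\eta)(1-\mu_n)$. Adding the two bounds gives (4). Part 3 follows by substituting $\mu_n=1$ and $G_n=J_n$. □

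*Proof of Theorem 3.3.* Choose an integer $j\ge2$ with $2j/(j^2+1)<1-\alpha$. Let $Z=1$ with probability $j^2/(j^2+1)$ and $Z=-1$ otherwise, and let $\phi(y)=1-e^{-y}$. Then

$$\Phi(\beta)=1-\frac{j^2e^{-\beta}+e^\beta}{j^2+1}$$

has the unique maximizer $\beta_0=\log j$. Its maximum is $1-2j/(j^2+1)>\alpha$, so Lemma 3.2 applies. By (1), $h(\beta)$ has the sign of $\sup_\pi\mathbb E[\phi(\beta\mathfrak R^\pi)]-\alpha$.

If $N\notin\mathcal H$, every $J_n$ is negative, and the lemma gives $h(\beta)<0$ for all $\beta$. A policy that never stops has return $0$, so the optimal EVaR is $0$.

If $N\in\mathcal H$, take $n$ with $J_n>0$. By part 3 of the lemma, $\pi^n$ has positive EVaR. Since all returns lie in $[-1,1]$, $h$ is continuous and tends to $-\infty$ as $\beta\to0$. Every policy has $\mathbb P[\mathfrak R^\pi\le0]\ge1/(j^2+1)$, so $h(\beta)\le\log(j^2+1)/\beta$. The positive supremum of $h$ is therefore attained. □

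*Proof of Corollary 3.4.* For $N\in\mathcal H$, let $n(N)$ be the first $n$ with $J_n>0$. No computable function bounds $n(N)$ on $\mathcal H$. Otherwise we could decide $\mathcal H$ by computing finitely many $J_n$.

Suppose that $\mathbb E[\phi(\beta\mathfrak R^\pi)]>\alpha$. Then the index $n$ in (4) satisfies $J_n>1-\mu_n\ge0$, and so

$$n\ge n(N),\qquad\beta>\beta_0\gamma^{1/2-n(N)},\qquad1-\mu_n<7\cdot32^{-n}.$$

The second inequality applies to every maximizer of $h$, which proves the first claim.

Now let an optimal policy be stationary from time $T$, and let $S\ge2$ be the number of states of $\mathcal M$. The policy has positive EVaR, so the inequalities above hold for some $n$. For $t\ge T$, we have $\mu_t=x^\top P^{t-T}y$ for some vectors $x,y$ and a substochastic $S\times S$ matrix $P$.

If $n\ge T+S$, the Cayley–Hamilton theorem gives

$$\mu_n\le\sum_{i=1}^S\binom Si\mu_{n-i}\le2^S(1-\mu_n)<7\cdot16^{-S}<\tfrac12.$$

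This contradicts $\mu_n>1-7\cdot32^{-n}$. Hence $T>n(N)-S$, which proves the second claim. □

*Proof of Corollary 3.5.* Take $\mathcal M_N$ from Theorem 3.3 with $\alpha=1/2$. Add an initial state with two actions. One leads to $\mathcal M_N$. The other, the reference action, leads to a state that pays an integer $L$ with probability $\alpha$ and $0$ otherwise.

The common one-step delay only rescales $\beta$. The reference action is thus optimal at all risk levels exactly when

$$\sup_\pi\mathbb E[\phi(\beta\mathfrak R^\pi)]\le\alpha(1-e^{-L\beta})\quad\text{for all }\beta>0,\tag{7}$$

where the left side refers to $\mathcal M_N$. If $N\in\mathcal H$, the left side exceeds $\alpha$ for some $\beta$, and (7) fails.

Let $N\notin\mathcal H$, so that $J_n\le-32^{-n}$ for all $n$. In (4), $\gamma^{-n}<\beta/(\sqrt\gamma\,\beta_0)$. Lemma 3.2 therefore bounds the left side of (7) by $\alpha(1-\kappa(1+\beta)^{-K})$, for constants $\kappa,K>0$ independent of $N$. For a sufficiently large fixed $L\ge2/\alpha$, this gives (7) when $\beta\ge\alpha/2$.

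When $\beta<\alpha/2$, the left side is at most $\beta$, because $\phi(y)\le y$. The right side is at least $\frac\alpha2\min\{L\beta,1\}\ge\beta$. □

## C PROOFS OF SECTION 4

*Proof of Theorem 4.4.* Assume that $\psi\ne\operatorname{ess\,inf}$ and that no regular $X$ has the stated property. We show in three steps that $\psi$ is an expectile.

**(i) Values on indicators.** For an event $A$ of probability $q$, let

$$W(q)=-\psi[-\mathbf 1_A]=\max_{w\in\mathcal W}w(q).$$

The function $W$ is non-decreasing and $W(q)/q$ is non-increasing. Thus $W$ is continuous on $(0,1]$. Let $\bar q=\sup\{q:W(q)<1\}$.

If $\bar q=0$, then $\psi[\mathbf 1_{A^c}]=0$ whenever $\mathbb P[A]>0$. For every $\delta>0$, any bounded $X$ is at most $\operatorname{ess\,inf}X+\delta+C\mathbf 1_{A^c}$ for some such $A$ and some $C\ge0$. This would force $\psi=\operatorname{ess\,inf}$. Hence $\bar q>0$.

For regular $X=f(U)$ and $0<q<\bar q$, we have $X\ge f(0)+(f(q)-f(0))\mathbf 1_{U>q}$. It follows that $f(0)<\psi[X]\le\mathbb E[X]<f(1)$.

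**(ii) A minimizing distortion with one kink.** Let $X=f(U)$ be regular with $\psi[X]=0$. By (i), $f(q_0)=0$ for some $q_0\in(0,1)$.

By assumption, there are lotteries $Y_j\to X$ uniformly, with $\psi[Y_j]=0$, that are not witnesses. Using (2), choose $w_j\in\mathcal W$ and $s_j\in[0,\gamma]$ such that $\psi_{w_j}[Y_j]=0$ and $\psi_{w_j}[Y_j\oplus s_jY_j]\ge0$. Along a subsequence, $w_j\to w\in\mathcal W$ and $s_j\to s$. Since every $\psi_{w_j}$ is 1-Lipschitz, we obtain $\psi_w[X]=\psi_w[sX]=0$ and

$$0\le\psi_w[X\oplus sX]=-\int\left[w\Big(\frac{F_X+F_{sX}}2\Big)-\frac{w(F_X)+w(F_{sX})}2\right]dt.$$

The integrand is non-negative by concavity, so it vanishes almost everywhere. For almost every $t$, the function $w$ is therefore affine on the closed interval between $F_X(t)$ and $F_{sX}(t)$.

For $t<0$, this interval contains $[F_X(t/\gamma),F_X(t)]$. If $t_0\in(f(0),0)$, then $F_X(t_0)$ is interior to the latter interval for every $t\in(t_0,\gamma t_0)$. For $t\in(f(0),\gamma f(0))$, that interval is non-degenerate and begins at $0$. Hence $w$ is affine on $[0,q_0]$. The same argument with $t>0$ shows that $w$ is affine on $[q_0,1]$.

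**(iii) The ratio of slopes is constant.** For $q\in(0,\bar q)$, let $w_q$ interpolate $(0,0)$, $(q,W(q))$, and $(1,1)$ linearly. It lies below a member of $\mathcal W$, so $w_q\in\mathcal W$. The ratio of its two slopes,

$$k(q)=\frac{W(q)(1-q)}{q\,(1-W(q))}\in[1,\infty),$$

is continuous in $q$.

For $X$ as in (ii), put $\Lambda(q)=-\int_0^qf$. Then $\psi_{w_q}[X]=\int f\,dw_q$ is a positive multiple of $\mathbb E[X]-(k(q)-1)\Lambda(q)$. Therefore

$$(k(q)-1)\Lambda(q)\le\mathbb E[X]\quad\text{for }q\in(0,\bar q),\quad\text{with equality at }q_0\text{ if }q_0<\bar q.\tag{8}$$

The equality holds because the distortion from (ii) satisfies $w\le w_{q_0}$, so that $0\le\psi_{w_{q_0}}[X]\le\psi_w[X]=0$.

Fix any $q_0\in(0,\bar q)$ and let

$$f_\lambda(v)=(1-\lambda)\min\{v-q_0,0\}+\lambda\max\{v-q_0,0\}.$$

We have $\psi[f_0(U)]\le\mathbb E[f_0(U)]<0$. We also have $\psi[f_1(U)]>0$, since $f_1(U)\ge(q'-q_0)\mathbf 1_{U>q'}$ for $q'\in(q_0,\bar q)$. Some $\lambda\in(0,1)$ thus gives a regular $X=f_\lambda(U)$ with $\psi[X]=0$.

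For this $X$, $\Lambda(q_0)>0$ and $\Lambda(q)=\Lambda(q_0)-O((q-q_0)^2)$. Then (8) yields

$$k(q)\le k(q_0)+O\big((q-q_0)^2\big)\quad\text{as }q\to q_0.$$

A continuous function whose upper right Dini derivative is everywhere non-positive is non-increasing. This applies both to $k$ and to $q\mapsto k(-q)$, so $k$ is constant on $(0,\bar q)$.

On that interval, $W(q)=kq/(kq+1-q)$. If $\bar q<1$, continuity would give $W<1$ slightly beyond $\bar q$, which is impossible. Hence $\bar q=1$.

The equality in (8) now says that $\mathbb E[u_k(X)]=0$ for every regular $X$ with $\psi[X]=0$. By translation invariance, $\psi=\mathrm{EX}_k$ on regular variables.

Every $w\in\mathcal W$ is concave with $w(q)\le kq$, and is therefore $k$-Lipschitz. By (2), $\psi$ is $k$-Lipschitz in $L^1$, as is $\mathrm{EX}_k$. Every bounded quantile function is an $L^1$ limit of continuous strictly increasing functions. Hence $\psi=\mathrm{EX}_k$. □

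*Proof of Theorem 4.5.* Let $w$ be as in Definition 4.3. Let $y_-$ and $y_+$ be the extreme outcomes of $Y$, and let $p=\mathbb P[Y=y_-]$. We have $y_+\ge0$ because $\psi[Y]=0$, and $y_-<0$ because $\psi_w[Y\oplus sY]<0$.

By continuity in $s$, there is a $\kappa>0$ with $\psi_w[Y\oplus sY]\le-2\kappa$ on $[0,\gamma]$. Put $C=4(y_+-y_-)/p$, and choose a rational

$$0<\eta\le\min\{p/2,\ \mathbb P[Y=y_+],\ \kappa/C\}.$$

The distribution function of $Y_\theta$ is $F_Y-\eta\theta\,\mathbf 1_{[y_-,y_+)}$. The distribution functions of $Y_\theta\oplus sY_{\theta'}$ and $Y\oplus sY$ agree outside $[y_-,y_+)$. Inside this interval, both are at least $p/4$ and they differ by at most $\eta$. Since $w$ is non-decreasing and is $(4/p)$-Lipschitz on $[p/4,1]$,

$$\psi_w[Y_\theta]\le C\eta\max\{\theta,0\},\qquad\psi_w[Y_\theta\oplus sY_{\theta'}]\le-\kappa\tag{9}$$

for all $\theta,\theta'\in[-1,1]$ and $s\in[0,\gamma]$.

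**Case $N\notin\mathcal H$.** The return of any policy has the distribution $\sum_{n\le\infty}\mu_n\nu_n$. Here $\nu_n$ is the distribution of $\gamma^nY_{\theta_n}$ with $\theta_n=G_n/\mu_n$, and $\nu_\infty$ is the point mass at $0$. We omit terms with $\mu_n=0$ and set $\gamma^\infty=0$.

This distribution also equals $\sum_{n,m}\mu_n\mu_m(\nu_n\oplus\nu_m)$. Convexity of $\psi_w$ in the distribution, positive homogeneity, and (9) give

$$\psi[\mathfrak R^\pi]\le\psi_w[\mathfrak R^\pi]\le C\eta\sum_{n<\infty}\gamma^n\mu_n^2\max\{\theta_n,0\}-2\kappa\sum_{n<m\le\infty}\gamma^n\mu_n\mu_m.$$

By (3) and $J_n<0$, we have $\mu_n\max\{\theta_n,0\}\le1-\mu_n$. Moreover,

$$2\sum_{n<m}\gamma^n\mu_n\mu_m\ge\sum_{n<m}(\gamma^n+\gamma^m)\mu_n\mu_m=\sum_n\gamma^n\mu_n(1-\mu_n).$$

Hence $\psi[\mathfrak R^\pi]\le(C\eta-\kappa)\sum_n\gamma^n\mu_n(1-\mu_n)\le0$.

**Case $N\in\mathcal H$.** Some $\pi^n$ has the return $\gamma^nY_\theta$ with $\theta=J_n>0$. Suppose that $\psi[Y_\theta]\le0$, and let $w'\in\mathcal W$ attain (2) at $Y_\theta$. Then

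$$0\le\psi_{w'}[Y]\le\psi_{w'}[Y_\theta]\le0.$$

Equality throughout forces $w'(p-\eta\theta)=w'(p)$, and concavity then gives $w'(p)=1$. This implies $\psi_{w'}[Y]=y_-<0$, a contradiction. □

*Proof of Theorem 4.6.* Let $V(s,x)=\sup_\pi\mathbb E[u_k(\mathfrak R^\pi-x)]$ for the MDP started in $s$. The answer to $\mathrm{POS}$ is yes exactly when $V(s_0,0)>0$. Conditioning on the first step and using the homogeneity of $u_k$ gives

$$V(s,x)=\gamma\max_a\mathbb E\big[V\big(S_1,(x-R_0)/\gamma\big)\mid S_0=s,\ A_0=a\big].\tag{10}$$

**Integer $1/\gamma$.** Let all rewards lie in $D^{-1}\mathbb Z$ and all returns in $[-K,K]$. The recursion (10) keeps $x$ in $D^{-1}\mathbb Z$.

If $|x|>K$, the sign of $\mathfrak R^\pi-x$ is constant. Then $V(s,x)=u_k(v^\star(s)-x)$, where $v^\star$ is the rational risk-neutral optimal value function. For the finitely many remaining pairs $(s,x)$, equation (10) is the Bellman equation of a rational discounted MDP. Linear programming solves it exactly.

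**Non-integer $1/\gamma$.** Write $\gamma=m/d$ in lowest terms, so that $m\ge2$. We construct a state $e$ with one testing action and $d$ steering actions.

*Testing.* Let $\phi(y)=1+u_k(y-1)/k$. Let $Z=\pm1$, where $\rho=\mathbb P[Z=1]$ is rational and $1<\rho/(1-\rho)<k$. The slope of $\Phi$ is $2\rho-1>0$ on $[0,1]$ and $\rho/k-(1-\rho)<0$ afterward. Lemma 3.2 thus applies with $\beta_0=1$ and any rational $\alpha\in(0,2\rho-1)$.

Put $\sigma=k(1-\alpha/2)$. Since $k(1-\alpha)>2k(1-\rho)>2\rho>1$, we have $(k+1)/2<\sigma<k$.

The testing action moves to the initial state of $\mathcal M_N$ with probability $1/2$, and otherwise pays $0$. If policy $\pi$ is followed in $\mathcal M_N$, the value of this action at $x$ is

$$H_\pi(x)=\tfrac12\mathbb E[u_k(\gamma\mathfrak R^\pi-x)]+\tfrac12u_k(-x).$$

For $x>0$, this equals $kx\big(\frac12\mathbb E[\phi(\gamma\mathfrak R^\pi/x)]-1\big)$.

If $N\notin\mathcal H$, Lemma 3.2 gives $H_\pi(x)\le-\sigma x$ for $x>0$, and so $H_\pi(0)\le0$. For $x<0$, we get $H_\pi(x)\le\frac{k+1}2|x|\le-\sigma x$. The bound therefore holds for all real $x$.

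If $N\in\mathcal H$ and $J_n>0$, then $H_{\pi^n}(x)>-\sigma x$ at $x=\gamma^{n+1}$. By continuity, the inequality holds on a non-empty open interval $O\subseteq(0,1)$.

*Steering.* Let $\vartheta=(\sigma-1)/(k-1)\in(0,1)$. For $c\in\{j/d^2:0\le j<d\}$, let $Z_c$ equal $-(\sigma c+1-\vartheta)/(k\vartheta)$ with probability $\vartheta$, and $1$ otherwise. Direct computation gives

$$\mathbb E[u_k(Z_c-x)]=-\sigma(x+c)\quad\text{for }x\in[0,1].$$

By concavity in $x$, the left side is at most the right side for all real $x$.

With probability $1/2$, steering action $c$ yields the reward $c$ and returns to $e$. Otherwise it pays $Z_c$. Put $\Delta(x)=V(e,x)+\sigma x$. By (10), the value of action $c$ at $x$, plus $\sigma x$, is

$$\le\frac\gamma2\,\Delta\Big(\frac{x-c}\gamma\Big),\qquad\text{with equality for }x\in[0,1].\tag{11}$$

*Initial state.* There is one action for each $i\in\{0,\dots,d\}$. With probability $1/2$, it yields the reward $-\gamma i/d$ and moves to $e$. Otherwise it pays $\sigma\gamma i/d$. Therefore

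$$V(s_0,0)=\frac\gamma2\max_i\Delta(i/d).$$

Let $N\notin\mathcal H$. Since $u_k(y)\le\sigma y$ and returns are bounded, $\Delta$ is bounded above. The bound on testing and (11) give $\sup\Delta\le\max\{0,\frac\gamma2\sup\Delta\}$. Thus $\Delta\le0$ and $V(s_0,0)\le0$.

Let $N\in\mathcal H$. Then $\Delta>0$ on $O$. Because $m\ge2$, the interval $O$ contains a point $x=i/(dm^l)$ with integers $i,l\ge0$. If $l\ge1$, use the coprimality of $m$ and $d$ to choose $j\in\{0,\dots,d-1\}$ such that $d$ divides $i+jm^{l-1}$. For $c=j/d^2<1-\gamma$, the point

$$x'=c+\gamma x=\frac{i+jm^{l-1}}{d^2m^{l-1}}$$

lies in $[0,1]$ and has the form $i'/(dm^{l-1})$. By the equality in (11), $\Delta(x')\ge\frac\gamma2\Delta(x)>0$. After $l$ such steps, we reach a point $i/d\in[0,1]$ with $\Delta(i/d)>0$. Hence $V(s_0,0)>0$. □

*Proof of Theorem 4.1.* The optimal expectation is computed exactly by linear programming. The optimal essential infimum is the value of a finite discounted game in which an adversary selects among the transitions of positive probability. That value is rational and computable (Brázdil et al., 2013, Section 3).

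Suppose that $\psi=\mathrm{EX}_k$ with $1<k<\infty$. By Definition 2.1, some non-constant rational lottery $Y$ has a rational expectile $z$. Then $k=\mathbb E[(Y-z)_+]/\mathbb E[(z-Y)_+]$ is rational, and Theorem 4.6 applies.

For any other $\psi$, take $X$ from Theorem 4.4. Definition 2.1 gives a rational lottery $Y$ close to $X$ with $\psi[Y]$ rational. Then $Y-\psi[Y]$ is a rational witness. With this fixed witness, the MDPs of Theorem 4.5 are rational and computable from $N$. The map $N\mapsto\mathcal M_N$ reduces $\mathcal H$ to $\mathrm{POS}(\psi,\gamma)$. □

*Proof of Corollary 4.2.* For $i\in\{0,1\}$, let $A_i$ be the set of programs that halt with output $i$ on their own code. These sets are recursively enumerable and disjoint. By diagonalization, no computable set separates them.

By Theorem 4.1, a program determines two MDPs, the $i$-th of which has a policy of positive value exactly when the program is in $A_i$. Join them by an initial state whose action $i$ leads to the $i$-th MDP with zero reward. If the program is in $A_i$, then action $i$ is the only optimal first action. An algorithm that always returns an optimal first action would therefore separate $A_0$ from $A_1$. □
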